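# A short proof of minimaxity of the best invariant estimator of a distribution function under entropy loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadi and van Zwet (2002) showed that, under two entropy losses and for every sample size $n\ge1$, the best invariant estimator of an absolutely continuous distribution function is minimax. We give a short, self-contained proof. It needs neither the approximation theorem of Yu and Chow nor any description of the estimators with finite risk. The risk is bounded below at finite mixtures of uniform distributions on intervals, and limits are taken by Helly's selection theorem.

## 1. Introduction

Invariant estimation of a continuous distribution function $F$ goes back to Aggarwal (1955). He studied losses of the form

$$L(F,d)=\int l(F(t),d(t))\,dF(t), \tag{1.1}$$

in particular those of Cramér–von Mises type. Whether his estimators are minimax remained open for a long time. Yu and Chow (1991) settled this for the empirical distribution function, and Yu (1992) for weighted power losses.

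Mohammadi and van Zwet (2002, Theorem 3.2) proved minimaxity of the best invariant estimator for the entropy losses, which are given by (1.1) with

$$l(x,y)=\frac xy-\ln\frac xy-1 \tag{1.2}$$

and

$$l(x,y)=n\left\{x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}\right\}. \tag{1.3}$$

Here $n$ is the sample size, $0<x<1$ and $0\le y\le1$. The value is $+\infty$ at $y=0$ in (1.2), and at $y=0$ and $y=1$ in (1.3). Thus in both cases

$$l:(0,1)\times[0,1]\to[0,\infty]\quad\text{is continuous.} \tag{1.4}$$

Their proof rests on Theorem 4 of Yu and Chow (1991). That theorem provides, for a given estimator, a measurable set such that the estimator is close in probability to an invariant one under the uniform distribution on this set. Because the entropy losses are unbounded, seven lemmas are then used to turn closeness of estimators into closeness of risks. In particular, Lebesgue's differentiation theorem serves to show that an estimator with everywhere finite risk is essentially bounded away from the singularities of the loss. The later minimax theorem of Jafari Jozani, Leblanc and Marchand (2014) also rests on the Yu–Chow theorem, and its regularity conditions exclude unbounded $l$.

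We keep Yu and Chow's plan of choosing $F$ so that a given estimator can profit only from ranks. However, we do not approximate the estimator itself. We look only at the *distribution* of its value when its arguments are drawn from prescribed disjoint intervals. These distributions lie in a compact set, so a diagonal argument replaces the approximation theorem. Since only a lower bound on the risk is needed, the singularities are handled by truncating the loss.

Related reductions to order-invariant rules have been obtained from Ramsey's theorem. See Moran, Snir and Manber (1985) for decision trees, and Correa et al. (2022) and Cristi, Kong and Zhang (2026) for stopping rules; the last paper also treats absolutely continuous distributions. We use iterated limits instead, a device familiar from Banach space theory (cf. Krivine and Maurey (1981)). Beyond elementary integration theory, the only result we need is Helly's selection theorem.

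Section 2 recalls the best invariant estimator and its risk. Section 3 proves that it is minimax under (1.2) and (1.3) for all $n\ge1$.

## 2. The best invariant estimator

Let $\Theta_c$ be the class of absolutely continuous distribution functions on $(0,1)$, and let $\mathbf X=(X_1,\dots,X_n)$ be a sample from $F\in\Theta_c$. The action space $\mathscr A$ consists of the nondecreasing maps of $(0,1)$ into $[0,1]$. An estimator is a jointly measurable function $d(\mathbf X,t)$ with $d(\mathbf X,\cdot)\in\mathscr A$. Randomization is allowed: $d$ may also depend on an independent auxiliary random variable, which we omit from the notation.

Let $T$ have distribution function $F$ and be independent of everything else. The risk under (1.1) is

$$R(F,d)=E\,l\big(F(T),d(\mathbf X,T)\big). \tag{2.1}$$

Write $Z(t)=\#\{j:X_j\le t\}$. The classical estimators invariant under increasing transformations (Aggarwal (1955)) are

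$$d(\mathbf X,t)=u_{Z(t)},\qquad 0\le u_0\le\dots\le u_n\le1. \tag{2.2}$$

The variable $F(T)$ is uniform on $(0,1)$, and given $F(T)=x$ the count $Z(T)$ is binomial with parameters $n$ and $x$. Hence (2.2) has the constant risk $\sum_{i=0}^n r_i(u_i)$, where

$$r_i(y)=\int_0^1 l(x,y)\,p_i(x)\,dx,\qquad p_i(x)=\binom ni x^i(1-x)^{n-i}. \tag{2.3}$$

Now let $l$ be (1.2) or (1.3). The function $(n+1)p_i$ is a beta density with mean $m_i=(i+1)/(n+2)$, and $r_i(m_i)<\infty$. For each $y$, either $l(\cdot,y)\equiv\infty$ or $l(x,y)-l(x,m_i)$ is an affine function of $x$. In either case

$$(n+1)\{r_i(y)-r_i(m_i)\}=l(m_i,y)-l(m_i,m_i)=l(m_i,y)\ge0 .$$

So the best invariant estimator is, as Mohammadi and van Zwet found,

$$d_0(\mathbf X,t)=\frac{Z(t)+1}{n+2},$$

and

$$R(F,d_0)=\sum_{i=0}^n\ \inf_{0\le y\le1}r_i(y)\qquad\text{for all }F\in\Theta_c. \tag{2.4}$$

## 3. Minimaxity of the best invariant estimator

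In this section a *tuple* is a strictly increasing finite sequence of positive integers, possibly empty. We write $(\sigma,s)$ for the tuple $\sigma$ with a larger integer $s$ appended. Helly's selection theorem states that every sequence of probability measures on $[0,1]$ has a subsequence converging weakly to a probability measure, meaning that the integrals of every continuous function converge.

**Lemma 3.1.** *Let a probability measure $Q_i(\sigma)$ on $[0,1]$ be given for each $i=0,\dots,n$ and each tuple $\sigma$ of length $n+1$. Then there are an infinite set $S$ of positive integers and probability measures $Q_i(\sigma)$ for the shorter tuples such that, for all $i$ and all $\sigma$ of length at most $n$,*

$$Q_i(\sigma,s)\to Q_i(\sigma)\quad\text{weakly as }s\to\infty\text{ in }S. \tag{3.1}$$

*Proof:* There are countably many pairs $(i,\sigma)$ with $\sigma$ of length $n$. By Helly's theorem and the diagonal argument, all the corresponding sequences $s\mapsto Q_i(\sigma,s)$ converge along one infinite set. Define $Q_i(\sigma)$ as the limit. Repeat this for the lengths $n-1,\dots,0$, each time passing to an infinite subset of the previous set. Let $S$ be the last of these $n+1$ sets. $\square$

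**Lemma 3.2.** *If $l$ satisfies (1.4), then every estimator $d$ satisfies*

$$\sup_{F\in\Theta_c}R(F,d)\ \ge\ \sum_{i=0}^n\ \inf_{0\le y\le1}r_i(y). \tag{3.2}$$

*Proof:* Denote the left side by $M$. The intervals $I_s=\big(1-\frac1s,\,1-\frac1{s+1}\big)$, $s=1,2,\dots$, are disjoint and ordered from left to right. Given $i$ and a tuple $\sigma=(\sigma_0,\dots,\sigma_n)$, draw independently one uniform point from each of $I_{\sigma_0},\dots,I_{\sigma_n}$. Use the point in $I_{\sigma_i}$ as $t$, and the other $n$ points, in uniformly random order, as the sample. Let $Q_i(\sigma)$ be the distribution of the resulting value of $d$. Apply Lemma 3.1 and put $\nu_i=Q_i(\emptyset)$.

Fix $c>0$ and truncate the loss to

$$g(x,y)=\min\{l(x,y),\,c\,x(1-x)\},\qquad g(0,y)=g(1,y)=0 .$$

By (1.4), $g$ is nonnegative and continuous on $[0,1]^2$. Therefore

$$\omega_N=\max\{|g(x,y)-g(x',y)|:\ |x-x'|\le1/N,\ 0\le y\le1\}\to0\quad\text{as }N\to\infty .$$

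Fix $N>n$ and $s_1<\dots<s_N$ in $S$. Let $F\in\Theta_c$ spread mass $1/N$ uniformly over each of $I_{s_1},\dots,I_{s_N}$, and let $K$ be the index for which $T\in I_{s_K}$. Then $|F(T)-K/N|\le1/N$, so (2.1) gives

$$M\ \ge\ E\,g\big(F(T),d(\mathbf X,T)\big)\ \ge\ E\,g\big(K/N,d(\mathbf X,T)\big)-\omega_N . \tag{3.3}$$

For $0\le i\le n$ and $1\le k_0<\dots<k_n\le N$, consider the event that $K=k_i$ and each of the $n$ intervals $I_{s_{k_j}}$, $j\ne i$, contains one observation. These events are disjoint, and each has probability $n!/N^{n+1}$. Given such an event, $d(\mathbf X,T)$ has distribution $Q_i(s_{k_0},\dots,s_{k_n})$, by the definition of $Q_i$. As $g\ge0$, we may discard all other outcomes in (3.3) and obtain

$$M+\omega_N\ \ge\ \frac{n!}{N^{n+1}}\sum_{i=0}^n\ \sum_{1\le k_0<\dots<k_n\le N}\ \int g(k_i/N,y)\,Q_i(s_{k_0},\dots,s_{k_n})(dy). \tag{3.4}$$

This holds for all $s_1<\dots<s_N$ in $S$, and the left side does not depend on them. Let $s_N\to\infty$ in $S$. In every tuple that contains it, $s_N$ is the last entry, so by (3.1) the limit simply deletes it. After that, $s_{N-1}$ is the last entry wherever it occurs, and we let $s_{N-1}\to\infty$ in $S$. Continuing down to $s_1$ empties every tuple and leaves

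$$M+\omega_N\ \ge\ \sum_{i=0}^n\ \frac{n!}{N^{n+1}}\sum_{1\le k_0<\dots<k_n\le N}G_i(k_i/N),\qquad G_i(x)=\int g(x,y)\,\nu_i(dy). \tag{3.5}$$

The functions $G_i$ are continuous and do not depend on $N$. As $N\to\infty$, the $i$th term of (3.5) is a Riemann sum converging to

$$n!\int_{0<x_0<\dots<x_n<1}G_i(x_i)\,dx_0\cdots dx_n=n!\int_0^1G_i(x)\,\frac{x^i}{i!}\,\frac{(1-x)^{n-i}}{(n-i)!}\,dx=\int_0^1G_i(x)\,p_i(x)\,dx .$$

Hence $M\ge\sum_i\iint g(x,y)\,p_i(x)\,dx\,\nu_i(dy)$.

Finally, let $c\to\infty$. The measures $\nu_i$ do not depend on $c$, and $g$ increases to $l$ on $(0,1)\times[0,1]$. By monotone convergence,

$$M\ \ge\ \sum_{i=0}^n\int r_i(y)\,\nu_i(dy)\ \ge\ \sum_{i=0}^n\ \inf_{0\le y\le1}r_i(y). \qquad\square$$

The theorem of Mohammadi and van Zwet is now immediate.

**Theorem 3.1.** *Let $n\ge1$, and let the loss be (1.1) with $l$ given by (1.2) or (1.3). For the parameter space $\Theta_c$ and the action space $\mathscr A$, the estimator $d_0$ is minimax among all estimators, randomized or not.*

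*Proof:* Both functions $l$ satisfy (1.4). By (2.4), the lower bound in (3.2) is the constant risk of $d_0$. $\square$

*Remark 3.1.* The calculation in Section 2 is valid for every continuous distribution function on $\mathbf R$. So $d_0$ has the same constant risk on this larger class, and is minimax there too.

One may also shrink $\Theta_c$ to the distributions with a positive density on $(0,1)$. To see this, replace $F(t)$ by $(1-\varepsilon)F(t)+\varepsilon t$ in the first expectation in (3.3), and let $\varepsilon\to0$. The distributions converge in total variation, and $g$ is bounded and uniformly continuous, so the expectations converge. Hence (3.3) still holds when $M$ is the supremum over the smaller class, and the rest of the proof is unchanged.

*Remark 3.2.* Lemma 3.2 uses only (1.4). For any such $l$, an estimator of the form (2.2) is therefore minimax whenever each $u_i$ minimizes $r_i$ over $[0,1]$. Here are two examples.

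(a) For $l(x,y)=(x-y)^2/\{x(1-x)\}$, the minimizers are $u_i=i/n$. This recovers the minimaxity of the empirical distribution function (Yu and Chow (1991)).

(b) Let $l(x,y)=\{\tau(x)-\tau(y)\}^2$ with $\tau(x)=\ln\{x/(1-x)\}$, and put $l=\infty$ for $y\in\{0,1\}$. The minimizers are given by $\tau(u_i)=(n+1)\int_0^1\tau(x)p_i(x)\,dx$. They increase with $i$, because the beta distributions with densities $(n+1)p_i$ increase stochastically. So the best invariant estimator is minimax for this log-odds loss. Jafari Jozani, Leblanc and Marchand (2014, Example 4 of the arXiv version) note that their minimax theorem does not apply to it.

## References

Aggarwal OP (1955) Some minimax invariant procedures for estimating a cumulative distribution function. Ann. Math. Statist. 26:450–462

Correa J, Dütting P, Fischer F, Schewior K (2022) Prophet inequalities for independent and identically distributed random variables from an unknown distribution. Math. Oper. Res. 47:1287–1309

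Cristi A, Kong Y, Zhang J (2026) The Pareto secretary problem. arXiv:2610.42101

Jafari Jozani M, Leblanc A, Marchand É (2014) On continuous distribution functions, minimax and best invariant estimators, and integrated balanced loss functions. Canad. J. Statist. 42:470–486; arXiv:1308.1815

Krivine JL, Maurey B (1981) Espaces de Banach stables. Israel J. Math. 39:273–295

Mohammadi L, van Zwet WR (2002) Minimax invariant estimation of a continuous distribution function under entropy loss. Metrika 56:31–42

Moran S, Snir M, Manber U (1985) Applications of Ramsey's theorem to decision tree complexity. J. ACM 32:938–949

Yu Q (1992) Minimax invariant estimator of a continuous distribution function. Ann. Inst. Statist. Math. 44:729–735

Yu Q, Chow MS (1991) Minimaxity of the empirical distribution function in invariant estimation. Ann. Statist. 19:935–951
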